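# Algebraic convergence of regularized penalty methods for ill-posed control of the Poisson equation with pointwise control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed tracking control of the Poisson equation without control cost, with constant bounds on the control and an upper bound on the state. We assume a Slater condition, a target and a state bound of class $C^{2,\alpha}$, and a source term of class $C^{0,\alpha}$. In every dimension $n$, the optimal control then belongs to $H^s$ for some $s=s(n,\alpha)>0$. For $n\le3$ we deduce that the one- and multi-step prox-regularized penalty methods converge in norm at an algebraic rate. This requires penalty parameters and tolerances of order $k^{-1-\sigma}$, $\sigma>0$, and at most polynomial growth of the total variation of the computed controls. The growth condition is automatic for exact steps from a starting point of bounded variation. No source condition, bang-bang structure or strict complementarity is assumed.

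**Keywords:** state constraints, ill-posed control problems, prox-regularization, penalty methods, convergence rates, subharmonic functions.

## 1. Introduction

When a stationary field, such as a temperature, is steered towards a prescribed profile, both the sources and the field are usually subject to bounds. In the framework of Lions (1968) this leads to the following model. Let $y(u)$ be the solution of an elliptic boundary value problem with control $u$. Let $U_{ad}$ and $G$ be closed convex sets of controls and states, let $\kappa$ be a target, and let $\nu\ge0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2$.

**Problem 1** *Minimize $\|y(u)-\kappa\|^2+\nu\|u\|^2$ subject to $u\in U_{ad}$ and $y(u)\in G$.*

For $\nu>0$ the problem is well-posed, and under pointwise constraints the optimal control inherits regularity from the adjoint state (cf. Casas, 1986, Casas, Mateos, Vexler, 2014). For $\nu=0$ this mechanism is lost, and minimizing sequences need not converge in norm.

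Hettich, Kaplan, Tichatschke (1997) treated the case $\nu=0$ by penalizing the state equation and adding a proximal term in the control alone. They proved weak convergence, which gives no bound on the distance between a computed control and an optimal one. General theory cannot supply such a bound, since proximal iterations may fail to converge in norm (Güler, 1991). Pörner, Wachsmuth (2016) met this obstacle already for control constraints and passed to a Bregman iteration.

The published rates for the control that we know of rest on hypotheses about the unknown solution. These are a source condition, a condition

$$|\{|p|\le t\}|\le Ct^\theta \tag{1}$$

on the adjoint state $p$, or a combination of both (Wachsmuth, Wachsmuth, 2011, Deckelnick, Hinze, 2012, Pörner, Wachsmuth, 2016, von Daniels, 2018). With state constraints, Lorenz, Rösch (2010) work under a source condition, while the rates in Casas, Tröltzsch (2014) and Karl, Pörner (2018) concern the state.

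For the Poisson equation with constant control bounds and an upper state bound, we replace such hypotheses by a Slater condition and Hölder smoothness of the data. Three obstacles have to be overcome:

- The multiplier of the state constraint is a measure, so $p$ need not be continuous.
- Condition (1) fails already for constant data, and nothing is known in advance about the active sets.
- The objective hardly notices rapid oscillations of the control, so one has to show that the iteration does not produce them.

The main tool is an estimate for the set on which an almost subharmonic function is small. It adapts the dichotomy used by Bourgain (1987) for harmonic measure. We apply it to a function of the state and the adjoint state, in the spirit of $P$-functions (Sperb, 1981). Deriving smallness of a free boundary from nondegeneracy is an idea from obstacle problems (cf. Karp, Kilpeläinen, Petrosyan, Shahgholian, 2000).

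Section 2 specifies the problem and states the regularity result (Theorem 1). Section 3 describes the methods and their rate (Theorem 2). The proofs occupy Section 4, and Section 5 shows some limits of the results.

## 2. Statement of Problem 2 and regularity of its solution

Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$ of class $C^2$. Put $Y=H^2(\Omega)\cap H^1_0(\Omega)$, $\|y\|_Y=\|\Delta y\|$, and $X=Y\times L_2(\Omega)$. The state $y(u)\in Y$ and the constraint sets are given by

$$-\Delta y(u)=f+u,\qquad U_{ad}=\{u\in L_2(\Omega):a\le u\le b\},\qquad G=\{y\in Y:y\le\psi\}, \tag{2}$$

with constants $a<b$. The projection of $\mathbb R$ onto $[a,b]$ is denoted by $\Pi$, and $t^\pm=\max(\pm t,0)$.

**Assumption A** *For some $\alpha\in(0,1)$, we have $f\in C^{0,\alpha}(\bar\Omega)$, and $\kappa,\psi$ are restrictions of functions in $C^{2,\alpha}(\mathbb R^n)$. There is $\hat u\in U_{ad}$ such that $\hat y=y(\hat u)<\psi$ on $\bar\Omega$.*

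Unless stated otherwise, constants $C$ depend only on $\Omega,a,b,\alpha$, an upper bound for these norms of the data, and a lower bound for $\min(\psi-\hat y)$. We write $A\lesssim B$ for $A\le CB$.

**Problem 2** *Minimize $J(u)=\|y(u)-\kappa\|^2$ subject to $u\in U_{ad}$ and $y(u)\in G$.*

Controls satisfying both constraints are called feasible. There is a unique optimal process $(y^*,u^*)$. For $\chi\in\{\kappa,\psi\}$ put $g_\chi=-\Delta\chi-f$, so that $\Delta(y(u)-\chi)=g_\chi-u$. Further, let

$$\varphi=\psi-\kappa,\qquad \tilde\kappa=\min(\kappa,\psi),\qquad g=\begin{cases}g_\kappa&\text{where }\varphi>0,\\ g_\psi&\text{where }\varphi\le0.\end{cases} \tag{3}$$

**Proposition 1** *Under Assumption A there are a measure $\mu\ge0$, supported in $\{y^*=\psi\}$, and $p\in W^{1,1}_0(\Omega)$, with $\mu(\Omega)+\|p\|_{W^{1,1}}\le C$, such that*

$$\Delta p=y^*-\kappa+\mu,\qquad u^*=b\ \text{ on }\{p>0\},\qquad u^*=a\ \text{ on }\{p<0\}. \tag{4}$$

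*For $c\in[a,b]$, the function $W_c=(u^*-c)p=(b-c)p^++(c-a)p^-$ satisfies, in the sense of distributions,*

$$\Delta W_c\ge(u^*-c)(y^*-\kappa)+(g_\psi-c)\mu. \tag{5}$$

*Almost everywhere on $\{p=0\}$, we have $y^*=\tilde\kappa$, and the absolutely continuous part of $\mu$ has density $\varphi^-$.*

System (4) is classical (Casas, 1986). We fix a pair $(p,\mu)$ with all the properties listed.

**Theorem 1** *Let Assumption A hold, with any $n\ge1$. There are $\theta>0$ and $s\in(0,\frac12)$, depending only on $n$ and $\alpha$, such that*

$$\int_{\{|p|\le t\}}|u^*-g|\,dx\le Ct^\theta\qquad\text{for all }t>0, \tag{6}$$

*and*

$$\|u^*\|_{H^s(\Omega)}\le C. \tag{7}$$

Estimate (6) takes the place of (1). The adjoint state may be small on a large set, but there the optimal control is close to a function computed from the data.

**Corollary 1** *Under Assumption A, the solution $u_\nu$ of Problem 1 with the constraints (2) satisfies $\|u_\nu-u^*\|\le C\nu^{s/4}$. For two targets in a bounded subset of $C^{2,\alpha}(\mathbb R^n)$, the solutions of Problem 2 satisfy $\|u_1^*-u_2^*\|\le C\|\kappa_1-\kappa_2\|^{s/(2+s)}$.*

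## 3. Penalty methods with prox-regularization and their rate

For $r\in(0,1]$ and $v\in U_{ad}$, consider the strongly convex functional

$$\Psi(y,u)=\|y-\kappa\|^2+\frac1r\|\Delta y+f+u\|^2+\|u-v\|^2\qquad\text{on }G\times U_{ad}. \tag{8}$$

A *step from $v$ with parameters $r,e$*, where $e\in[0,1]$, produces a pair in $G\times U_{ad}$ within $X$-distance $e$ of the minimizer. The gradient test of Hettich, Kaplan, Tichatschke (1997) gives such a bound by their Lemma 1. Their two methods are the following.

**Method 1** *(One-step regularization) Choose $u^0\in U_{ad}$ and sequences $\{r_i\}$, $\{e_i\}$. At stage $i$, make one step from the current control with parameters $r_i,e_i$.*

**Method 2** *(Multi-step regularization) Choose in addition thresholds $d_i>0$. At stage $i$, repeat such steps until the control changes by at most $d_i$ in $L_2(\Omega)$.*

In either method we number all steps consecutively. Step $k$ has parameters $r(k),e(k)$ and produces $(y^k,u^k)$. We compare the methods with the exact proximal iteration

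$$v_k=\operatorname{argmin}\{J(v)+\|v-v_{k-1}\|^2: v\text{ feasible}\}. \tag{9}$$

**Proposition 2** *Let Assumption A hold, with any $n\ge1$. There is $\gamma=\gamma(n,\alpha)\in(0,\frac1{18}]$ such that $\|v_K-u^*\|^2\le CK^{-\gamma}$ whenever $K\ge1$ and $v_0\in U_{ad}$ is Lipschitz with $|\nabla v_0|\le K^{1/8}$.*

Let $TV$ denote total variation in $\Omega$.

**Theorem 2** *Let Assumption A hold and let $n\le3$. Suppose that the controls of Method 1 or Method 2 satisfy*

$$TV(u^k)\le C_0k^m\qquad(k\ge1) \tag{10}$$

*for some $C_0$ and $m\ge1$. Then, for $k\ge2$,*

$$\|(y^k,u^k)-(y^*,u^*)\|_X^2\le C\Big(k^{-\gamma}+\sum_{k^{1/(18m)}<i\le k}\big(r(i)+e(i)\big)\Big), \tag{11}$$

*where $C$ depends also on $C_0$ and $m$. In particular, if $r(k)+e(k)=O(k^{-1-\sigma})$ with $\sigma>0$, the left side is $O(k^{-\min\{\gamma,\,\sigma/(18m)\}})$.*

*Condition (10) holds with $m=1$ if $TV(u^0)<\infty$ and all steps are exact.*

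**Remark 1** *By the inverse inequality, (10) also holds for finite element controls of fixed degree on quasi-uniform meshes of width at least $k^{-m}$. In Method 2 the decay of the parameters can be arranged in advance. If $d_i=1/i$, $r_i+e_i=O(i^{-3})$, and every stage ends, then $r(k)+e(k)=O(k^{-3/2})$.*

The exponents produced by our proofs are small, and we do not claim that they are optimal. Variable coefficients and partial observation are not treated.

## 4. Proofs

We write $[w]_{x,r}$ for the mean of $w$ over $B_r(x)$, and omit $x$ when it is fixed. Standard elliptic estimates, including those for measure data, are used freely (Gilbarg, Trudinger, 2001, Ponce, 2016). In particular, the states $y(u)$, $u\in U_{ad}$, are bounded in every $W^{2,q}$ with $q<\infty$, and hence uniformly Lipschitz. Also, the Dirichlet solution operator is compact from finite measures into $W^{1,1}_0$.

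### 4.1. The multipliers

We prove Proposition 1 together with its counterpart for (9).

**Lemma 1** *Let $v_0\in U_{ad}$ be Lipschitz, and put $y_k=y(v_k)$ and $z_k=y_k-\kappa$. For $1\le k\le K$ there are measures $\mu_k\ge0$, supported in $\{y_k=\psi\}$, and $p_k\in W_0^{1,1}$, with $\mu_k(\Omega)+\|p_k\|_{W^{1,1}}\le C$, such that*

$$\Delta p_k=z_k+\mu_k,\qquad v_k=\Pi(v_{k-1}+p_k). \tag{12}$$

*Moreover $v_K\in H^1_{loc}(\Omega)$, and for $c\in[a,b]$ and $0\le\eta\in C_c^\infty(\Omega)$,*

$$\frac12\int\eta\big(|\nabla v_K|^2-|\nabla v_0|^2\big)\le\sum_{k=1}^K\Big(\int(c-v_k)(\eta z_k+\nabla\eta\cdot\nabla p_k)+\int\eta(c-g_\psi)\,d\mu_k\Big). \tag{13}$$

**Proof of Proposition 1 and Lemma 1:** Drop the state constraint and add $\tau^{-1}\|(y(u)-\psi)^+\|^2$ to $J$. Let $(y_\tau,u_\tau)$ be the optimal process. Put $\mu_\tau=(y_\tau-\psi)^+/\tau$, and let $p_\tau\in Y$ solve $\Delta p_\tau=y_\tau-\kappa+\mu_\tau$. Optimality means that $(p_\tau,u-u_\tau)\le0$ for all $u\in U_{ad}$. The choice $u=\hat u$ gives $\int\mu_\tau(y_\tau-\hat y)\le C$, and hence $\int\mu_\tau\le C$.

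Along a sequence $\tau\to0$, the controls converge weakly\* in $L_\infty$, the states uniformly, the measures weakly\*, and the adjoint states in $W^{1,1}$. The limit is feasible and satisfies (4) and the support condition. By convexity it is optimal.

The function $Q_\tau=\frac12\mu_\tau(y_\tau-\psi)^+$ tends to zero in $L_1$, and $\Delta Q_\tau\ge\mu_\tau(g_\psi-u_\tau)$. Therefore

$$(u_\tau-c)\Delta p_\tau\ge(u_\tau-c)(y_\tau-\kappa)+(g_\psi-c)\mu_\tau-\Delta Q_\tau. \tag{14}$$

Since $\Delta p_\tau=0$ a.e. on $\{p_\tau=0\}$, Kato's inequality bounds the left side from above by $\Delta((b-c)p_\tau^++(c-a)p_\tau^-)$. Passing to the limit gives (5).

If the Laplacian of a locally integrable function is a measure, its absolutely continuous part vanishes a.e. on each level set of the function (Ambrosio, Ponce, Rodiac, 2020). Thus the density of $\mu$ equals $\kappa-y^*$ a.e. on $\{p=0\}$. At almost every such point, either $y^*=\kappa\le\psi$, or the density is positive and $y^*=\psi<\kappa$. This completes the proof of Proposition 1.

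For Lemma 1, penalize each of the $K$ steps in the same way. The proximal term adds only a bounded quantity to the estimate for $\int\mu_\tau$, and (14) is unchanged. Suppress the index $\tau$. The projection formula gives $|\nabla v_k|^2=\nabla v_k\cdot\nabla(v_{k-1}+p_k)$, so

$$\frac12\int\eta\big(|\nabla v_k|^2-|\nabla v_{k-1}|^2\big)\le\int\eta\nabla v_k\cdot\nabla p_k=\int(c-v_k)(\eta\Delta p_k+\nabla\eta\cdot\nabla p_k).$$

Insert (14), sum over $k$, and let $\tau\to0$ along a subsequence. By the projection formula the controls converge in $L_1$. The limits satisfy the optimality systems (12) of (9), and (13) follows by lower semicontinuity. ∎

### 4.2. Small values of subharmonic functions

**Lemma 2** *Let $Q_0$ be a unit cube, and let $w$ be subharmonic in the concentric cube $3Q_0$, with $0\le w\le1$. For $m\ge1$ there are $C,\theta>0$, depending only on $n$ and $m$, such that*

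$$\big|\{x\in Q_0: w(x)=0,\ \sup\nolimits_{B_h(x)}w\ge h^m\}\big|\le Ch^\theta\qquad(0<h\le1).$$

**Proof:** Let $Z=\{w=0\}$, and let $l(Q)$ be the side of a dyadic cube $Q\subset Q_0$. Call $Q$ *thin* if $Z\cap Q$ is covered, up to a null set, by dyadic cubes $Q_i\subset Q$ with $\sum l(Q_i)^{n-1/2}\le\frac12l(Q)^{n-1/2}$. We claim that for some $\vartheta=\vartheta(n)\in(0,1)$,

$$\sup_Qw\le(1-\vartheta)\sup_{3Q}w\qquad\text{unless $Q$ is thin.} \tag{15}$$

Normalize so that $l(Q)=1$ and $\sup_{3Q}w=1$, and suppose that $\sup_Qw>1-\vartheta$. The weak Harnack inequality gives $\int_{2Q}(1-w)\lesssim\vartheta$. Testing $\Delta(w^2-1)\ge2|\nabla w|^2$ with a cut-off function gives $\int_Q|\nabla w|^2\lesssim\vartheta$.

For almost every $x\in Z\cap Q$, the means of $w$ over the dyadic cubes $Q'\subset Q$ containing $x$ pass from at least $\frac12$ to $0$, if $\vartheta$ is small. Consecutive means differ by at most $Cl(Q')^{1-n}\int_{Q'}|\nabla w|$. Since $\sum l(Q')^{1/2}\le C$ along this chain, one of its cubes satisfies $l(Q')^{n-1/2}\le C\int_{Q'}|\nabla w|$. The maximal cubes with this property are disjoint, so for them $\sum l(Q')^{n-1/2}\lesssim\vartheta^{1/2}$. For small $\vartheta$ this proves (15).

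Let $M(Q)$ be the supremum of $w$ over the neighbourhood of $Q$ of width $\max(l(Q),h)$ in the maximum norm. It is monotone in $Q$. We shall choose a power of two $q\ge4$ and $\sigma\in(0,\frac1{4m}]$ such that

$$\int_{Z\cap Q}\Big(\sup_{B_h(x)}w\Big)^\sigma dx\le|Q|\Big(\frac{qh}{l(Q)}\Big)^{2m\sigma}M(Q)^\sigma \tag{16}$$

for all dyadic $Q$. This is trivial when $l(Q)\le qh$. For a larger cube, assume (16) for all smaller ones, and divide $Q$ into $q^n$ equal cubes.

If one of these is thin, apply (16) to its covering cubes and to the other $q^n-1$ cubes. As $2m\sigma\le\frac12$, we obtain (16) for $Q$ with the additional factor

$$q^{2m\sigma}\big(1-\tfrac12q^{-n}\big).$$

If none is thin, apply (15) layer by layer, starting from $\partial Q$. The cubes $Q'$ in $\frac12Q$ then satisfy $M(Q')\le(1-\vartheta)^{q/4}M(Q)$, and the additional factor is

$$q^{2m\sigma}\big(1-2^{-n}+2^{-n}(1-\vartheta)^{\sigma q/4}\big).$$

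The second factor equals $1$ at $\sigma=0$, and its derivative there is negative for large $q$. Fix such a $q$. For small $\sigma$ both factors are at most $1$, which proves (16). Taking $Q=Q_0$ gives the lemma with $\theta=m\sigma$. ∎

**Lemma 3** *Let $\sigma,\delta\in(0,1)$, and let $H\ge0$ on $B_{2\delta}(x_1)$ satisfy $\int H\le1/\delta$. Let $E\subset B_\delta(x_1)$ be measurable. Suppose that for all $x\in E$ and $r\in[\delta^2,\delta]$:*

*(i) $H(x)\le\delta^{10}$ and $[H]_{x,r}\ge\delta^9$;*

*(ii) some subharmonic function $w$ on $B_{r/2}(x)$ satisfies $\int_{B_{r/2}(x)}|H-w|\le\delta^\sigma r^n[H]_{x,r}$.*

*Then $|E|\le C\delta^{n+\theta}$, with $C,\theta>0$ depending only on $n$ and $\sigma$.*

**Proof:** We may take $\delta$ small. Put $m=n+11$, fix an integer $I\ge(m+n+3)/\sigma$, and let $h=\delta^{1/I}$. For $x\in E$ we have $[H]_{x,\delta^2}\ge\delta^m[H]_{x,\delta}$. Hence

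$$[H]_{x,hr}\ge h^m[H]_{x,r}$$

for one of the radii $r=\delta h^i$, $0\le i<I$. Fix such a radius, and let $E'$ be the corresponding part of $E$.

Divide space into cubes $Q$ of side $r/(10\sqrt n)$. In a cube meeting $E'$, choose $x_Q\in E'\cap Q$ such that $H_Q=[H]_{x_Q,r}$ is at most twice the infimum of $[H]_{x,r}$ over $E'\cap Q$. Let $w$ be given by (ii) at $x_Q$. The mean value inequality gives $w\lesssim H_Q$ on $3Q$.

Put $T=h^{m+1}H_Q$. For $x\in E'\cap Q$,

$$[w]_{x,hr}\ge\big(\tfrac12h^m-C\delta^\sigma h^{-n}\big)H_Q\ge2T,\qquad H(x)\le\delta H_Q\le T/2.$$

Also, $|H-w|\le T/2$ on $Q$ outside a set of measure $Ch|Q|$. At the remaining points $x\in E'\cap Q$, the subharmonic function $(w-T)^+$ vanishes, while its supremum over $B_{hr}(x)$ is at least $T$. Lemma 2, rescaled and with exponent $m+2$, bounds $|E'\cap Q|/|Q|$ by a constant times a positive power of $h$. Sum over $Q$ and $i$. ∎

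Any $E\subset\Omega$ is covered by $C\delta^{-n}$ balls $B_\delta(x_1)$ with $x_1\in E$. If Lemma 3 applies to each set $E\cap B_\delta(x_1)$, with $H$ allowed to depend on $x_1$, then $|E|\lesssim\delta^\theta$. We use the lemma in this form.

### 4.3. Regularity of the optimal control

We first show that, near most points, the data are close to those of a problem with constant parameters. To $x\in\Omega$ we attach

$$\chi=\begin{cases}\kappa&\text{if }\varphi(x)>0,\\ \psi&\text{otherwise,}\end{cases}\qquad\lambda=\varphi(x)^-,\qquad j(t)=\tfrac12t^2-\lambda t.$$

For a function $y\le\psi$ put $\zeta=y-\chi$, so that $j(\zeta)=\frac12\zeta^2+\lambda|\zeta|$. This approximates the pointwise excess cost

$$\Phi(y)=\tfrac12(y-\kappa)^2-\tfrac12(\tilde\kappa-\kappa)^2=\tfrac12(y-\tilde\kappa)^2+\varphi^-|y-\tilde\kappa|.$$

**Lemma 4** *Let $\beta=\alpha/(2+\alpha)$, let $\delta$ be small, and put $\omega=\delta^{\beta/4}$. There is a set $\Omega_\delta$ of points at distance more than $2\delta$ from $\Gamma$, with $|\Omega\setminus\Omega_\delta|\lesssim\delta^{\beta/10}$, having the following property. If $x\in\Omega_\delta$, $r\le\delta$, $y\le\psi$, and $c$ is a value of $g_\chi$ on $B_\delta(x)$, then on $B_r(x)$*

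$$|g_\chi-c|\le\omega,\qquad|y-\kappa-j'(\zeta)|\le\omega(\lambda+r^2),\qquad\psi-\chi\ge-\omega r^2, \tag{17}$$

$$|\Phi(y)-j(\zeta)|\le\omega\big(j(\zeta)+r^4\big), \tag{18}$$

$$|g_\psi-c|\le\omega\qquad\text{unless }\varphi(x)>\delta^{1/2}. \tag{19}$$

**Proof:** If $F\in C^{k,\alpha}$ on a bounded interval and $k\ge1$, then $|F|^{1/(k+\alpha)}$ has an integrable derivative. Its $L_1$ norm is bounded in terms of $k$, $\alpha$, the length of the interval and $\|F\|_{C^{k,\alpha}}$ (Ghisi, Gobbino, 2013). Apply this to $\varphi$ and its first derivatives on lines parallel to the axes. Since gradients vanish a.e. on level sets, we obtain a function $L\ge1$ with $\int_\Omega L\le C$ such that

$$|\nabla\varphi|\le L|\varphi|^{\frac{1+\alpha}{2+\alpha}},\qquad|D^2\varphi|\le L|\nabla\varphi|^{\frac\alpha{1+\alpha}}\le L^2|\varphi|^\beta\qquad\text{a.e.} \tag{20}$$

Let $\Omega_\delta$ consist of the points at distance more than $2\delta$ from $\Gamma$ at which (20) holds and $L\le\delta^{-\beta/10}$. Taylor's formula and Young's inequality give, on $B_r(x)$,

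$$|\varphi-\varphi(x)|\le CL(x)^2r^\beta\big(|\varphi(x)|+r^2\big)\le\omega\big(|\varphi(x)|+r^2\big).$$

If $\varphi(x)>0$, it follows that $\varphi^-\le\omega r^2$. In this case $y-\kappa=j'(\zeta)$ and $\Phi(y)-j(\zeta)=-\frac12(\varphi^-)^2$. If $\varphi(x)\le0$, it follows that $\varphi^+\le\omega r^2$. In this case

$$y-\kappa-j'(\zeta)=\varphi-\varphi(x),\qquad\Phi(y)-j(\zeta)=(\varphi-\varphi(x))\zeta+\tfrac12(\varphi^+)^2.$$

Together with $|g_\chi-c|\lesssim\delta^\alpha$, these identities prove (17) and (18). Finally, (19) is clear for $\chi=\psi$. For $0<\varphi(x)\le\delta^{1/2}$ it follows from $|g_\kappa-g_\psi|=|\Delta\varphi|\lesssim\delta^{3\beta/10}$ on $B_\delta(x)$. ∎

**Proof of Theorem 1:** Let $\delta$ be small, and put

$$t=\delta^{11},\qquad\varepsilon=\omega^{1/(4n+10)},\qquad N_0=\varepsilon^{4n+8},$$

so that $\omega=\varepsilon^2N_0$. Let $Z$ be the set of points of $\Omega_\delta$ which are Lebesgue points of $p$ and $u^*$ and satisfy $|p|\le\delta^{220}$. To prove (6), it suffices to bound $\int_Z|u^*-g|$ by $C\delta^{\theta'}$ with $\theta'=\theta'(n,\alpha)>0$. We split $Z$ into three parts. In the second and third, we treat the points with $\chi=\kappa$ and $\chi=\psi$ separately and write $\zeta=y^*-\chi$.

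*(a) Points with $|y^*-\tilde\kappa|>t$.* Put $\delta'=t^2$. On the ball of radius $2\delta'$ about such a point, $y^*-\tilde\kappa$ keeps its sign and has modulus at least $t/2$. If it is positive, then $\tilde\kappa=\kappa$ and $\Delta p\ge t/2$. If it is negative, then $\mu=0$ and $\Delta p\le-t/2$.

With the corresponding sign, $H=p^\pm$ is subharmonic. At the points in question, $H(x)\le\delta'^{10}$ and $[H]_{x,r}\ge tr^2/(4n+8)-\delta'^{10}$. Lemma 3 applies with $\delta'$ in place of $\delta$, and bounds the measure of this part.

*(b) Points with $|y^*-\tilde\kappa|\le t$ and $g\notin[a+\varepsilon,b-\varepsilon]$.* Suppose that $g(x)<a+\varepsilon$. The other case is obtained by reversing signs. On $B_\delta(x)$ we have $-\Delta\zeta=u^*-g_\chi\ge-2\varepsilon$.

If $[u^*-g_\chi]_{x,r}\le\varepsilon^{1/2}$ for some $r\le\delta$, then $[|u^*-g_\chi|]_{x,r}\le5\varepsilon^{1/2}$. By the Besicovitch covering theorem, the integral of $|u^*-g|$ over these points is at most $C\varepsilon^{1/2}$.

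At the other points the mean value formula gives

$$[\zeta]_{x,r}\le t-\varepsilon^{1/2}r^2/(2n+4)\qquad(r\le\delta).$$

Thus $H=\zeta^-$ satisfies $H(x)\le t$ and $[H]_{x,r}\gtrsim\varepsilon^{1/2}r^2$ for $r\in[\delta^2,\delta]$. On $B_r(x)$ it differs by at most $\varepsilon r^2$ from the subharmonic function $(\varepsilon|\cdot-x|^2-\zeta)^+$. Lemma 3 applies again.

*(c) Points with $|y^*-\tilde\kappa|\le t$ and $g\in[a+\varepsilon,b-\varepsilon]$.* It suffices to bound the measure of the set $E$ of such points at which $|u^*-g|>\varepsilon$. Fix $x_1\in E$, and put $c=g(x_1)$ and

$$H=\Phi(y^*)+W_c.$$

Note that $W_c\ge\varepsilon|p|$. For $x\in E\cap B_\delta(x_1)$ and $r\le\delta$, define

$$H_x=j(\zeta)+W_c,\qquad N(r)=\frac{[H_x]_r}{r^2(\lambda+r^2)}.$$

Test (4) with a cut-off function, and use (17) and $|\zeta|\le r^2+j(\zeta)/r^2$. This gives

$$[|j'(\zeta)|]_r+r^{-n}\mu(B_{3r/4})\lesssim\varepsilon^{-1}\big(1+N(r)\big)(\lambda+r^2). \tag{21}$$

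We claim that

$$N(r)>N_0\qquad\text{for all }r\le\delta. \tag{22}$$

Suppose that $N(r)\le N_0$. Distinguishing the cases $\lambda\ge r^2$ and $\lambda<r^2$, we find $[|\zeta|]_r\lesssim\varepsilon^{2n+4}r^2$. Since $|\Delta\zeta|\le C$, interior estimates on balls of radius $\varepsilon^2r/4$ yield

$$|\zeta|+r|\nabla\zeta|\lesssim\varepsilon^2r^2\qquad\text{on }B_{3r/4}. \tag{23}$$

Take a cut-off function $\eta$ supported in $B_{3r/4}$ and equal to $1$ on $B_{r/2}$. Testing (4) with $\eta\zeta$, which is justified by mollification, gives

$$\int\eta\big(\zeta(y^*-\kappa)+p(u^*-g_\chi)\big)+\int\eta\zeta\,d\mu=\int p\,(2\nabla\eta\cdot\nabla\zeta+\zeta\Delta\eta).$$

By (23), the right side is at most $C\varepsilon r^n[H_x]_r$. On the left, (17) and (23) give

$$\zeta(y^*-\kappa)\ge j(\zeta)-C\omega r^2(\lambda+r^2),\qquad p(u^*-g_\chi)\ge\tfrac12W_c,$$

and $\zeta=\psi-\chi\ge-\omega r^2$ on the support of $\mu$. With (21) we conclude that

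$$N(r/2)\le C(\varepsilon N_0+\omega/\varepsilon)=2C\varepsilon N_0\le N_0.$$

Hence (23) holds at all radii $2^{-i}r$. Testing $\Delta\zeta=g_\chi-u^*$ with mollifiers shrinking to the Lebesgue point $x$ gives $|u^*(x)-g(x)|\lesssim\varepsilon^2$. This contradicts $x\in E$ and proves (22).

Next, add $\Delta j(\zeta)\ge j'(\zeta)(g_\chi-u^*)$ to (5). The leading terms cancel, leaving

$$\Delta H_x\ge(g_\chi-c)j'(\zeta)+(u^*-c)\big(y^*-\kappa-j'(\zeta)\big)+(g_\psi-c)\mu.$$

If $\varphi(x)>\delta^{1/2}$, then $y^*<\psi$ on $B_\delta(x)$, so $\mu$ vanishes there. In all cases, (17) and (19) therefore give $\Delta H_x\ge-\pi$ on $B_{3r/4}$, where

$$\pi=C\omega\big((|j'(\zeta)|+\lambda+r^2)\,dx+\mu\big).$$

Subtracting from $H_x$ the Green potential of $\pi$ on this ball produces a subharmonic function $w$. By (21) and (22),

$$\int_{B_{3r/4}}|H_x-w|\lesssim r^2\pi(B_{3r/4})\lesssim\frac{\omega}{\varepsilon N_0}\,r^n[H_x]_r=\varepsilon r^n[H_x]_r.$$

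By (18) and (22), also $[|H-H_x|]_r\lesssim\varepsilon^2[H_x]_r$. Thus $H$ satisfies (ii) of Lemma 3, with $\sigma$ depending only on $n$ and $\alpha$. It satisfies (i) because $H(x)\lesssim t$ and $[H]_r\ge\frac12N_0r^4$. This finishes the proof of (6).

To obtain (7), let $\tau\in(0,1)$ and put

$$g^\tau=g_\psi+\min(1,\varphi^+/\tau)\Delta\varphi,\qquad u^\tau=\Pi(g^\tau+p/\tau).$$

The functions $g^\tau$ and $g$ differ only where $0<\varphi<\tau$. There (20) gives $|\Delta\varphi|\lesssim\min(1,L^2\tau^\beta)\le L\tau^{\beta/2}$. By (4), $|u^\tau-u^*|\le|g^\tau-u^*|$ almost everywhere, and $u^\tau=u^*$ where $|p|>C\tau$. Hence (6) implies

$$\|u^\tau-u^*\|_{L_1}\lesssim\tau^{\theta_1},\qquad\theta_1=\min(\theta,\beta/2).$$

The $C^{0,\alpha}$ norm of $g^\tau$ and the $W^{1,1}$ norm of $p/\tau$ are at most $C/\tau$. Extending $u^*$ by zero, we obtain for $|\xi|<1$

$$\|u^*(\cdot+\xi)-u^*\|^2_{L_2(\mathbb R^n)}\lesssim\|u^*(\cdot+\xi)-u^*\|_{L_1(\mathbb R^n)}\lesssim\tau^{\theta_1}+|\xi|^\alpha/\tau.$$

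The choice $\tau=|\xi|^{\alpha/2}$ gives (7) for any $s<\alpha\theta_1/4$. ∎

**Proof of Corollary 1:** Let $S$ be the inverse of $-\Delta$ with Dirichlet conditions. As $s<\frac12$, the domain of $S^{-s/2}$ is $H^s(\Omega)$. The moment inequality therefore gives

$$|(w,v)|\lesssim\|w\|_{H^s}\|Sv\|^{s/2}\|v\|^{1-s/2}. \tag{24}$$

For $v=u_\nu-u^*$, optimality yields $\|Sv\|^2+\nu\|v\|^2\le2\nu|(u^*,v)|$. Now (7) and (24) give the first estimate. Optimal states are $L_2$ projections of the targets onto a fixed convex set, so $\|S(u_1^*-u_2^*)\|\le\|\kappa_1-\kappa_2\|$. The second estimate follows from (24) with $w=v=u_1^*-u_2^*$. ∎

### 4.4. The exact proximal iteration

The usual monotonicity of proximal iterates gives estimates on the set where $u^*$ stays away from its bounds. That set is only known to be measurable. The next lemma extends such estimates to whole balls.

**Lemma 5** *Let $w$ and $F\ge0$ be integrable on $B_h$, with $\Delta w\ge-F-C_1h^{-2}|w|$. Suppose that $|B_h\setminus D|\le\xi^{n+1}|B_h|$, where $\xi\le1$. Then, for every integer $I\ge1$,*

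$$[|w|]_{h/2}\le C(n,C_1,I)\Big([1_D|w|]_h+\xi h^2[F]_h+\xi^I[|w|]_h\Big).$$

**Proof:** Scale to $h=1$, and let $\frac12\le r<r'\le1$ with $r'-r=1/(2I)$. The distribution $\Delta w+F+C_1|w|$ is a nonnegative measure. Testing with a cut-off function bounds the mass of $|\Delta w|$ on an intermediate ball by $C\int_{B_{r'}}(|w|+F)$. The Newtonian potential estimate gives the same bound for the norm of $w$ in $L_{1+1/n}(B_r)$. By Hölder's inequality,

$$\int_{B_r}|w|\le\int_{B_1\cap D}|w|+C\xi\int_{B_{r'}}(|w|+F).$$

Iterate this $I$ times. ∎

**Proof of Proposition 2:** We may take $K$ large. Put

$$\delta=K^{-1/5},\qquad\omega=\delta^{\beta/4},\qquad\varepsilon=K^{-\gamma},\qquad R=\varepsilon^{-9}.$$

Choose $\gamma=\gamma(n,\alpha)>0$ so small that

$$R\le K^{1/20},\quad\omega\le R^{-4},\quad\delta^{\beta/10}\le\varepsilon,\quad K^{-s/4}\le\varepsilon^2,\quad\delta^s\le\varepsilon^3R^{-4(n+1)}. \tag{25}$$

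Since the controls are bounded, it suffices to prove that $\int_\Omega|v_K-u^*|\lesssim\varepsilon$. All sums below run over $1\le k\le K$.

*(a) Global estimates.* By (12), $n_k=v_{k-1}+p_k-v_k$ is pointwise normal to $[a,b]$ at $v_k$. Moreover,

$$(v_{k-1}-v_k,v_k-u^*)=\int n_k(v_k-u^*)+(z_k,y_k-y^*)+\int(\psi-y^*)\,d\mu_k.$$

The left side is at most $\frac12\|v_{k-1}-u^*\|^2-\frac12\|v_k-u^*\|^2$. Also, $2(z_k,y_k-y^*)\ge J(v_k)-J(u^*)$. Hence

$$\sum\Big(J(v_k)-J(u^*)+\int n_k(v_k-u^*)+\int(\psi-y^*)\,d\mu_k\Big)\le C, \tag{26}$$

and each of the three contributions is nonnegative.

For $k\ge2$ we have $J(v_k)+\|v_k-v_{k-1}\|^2\le J(v_{k-1})$. With (26), this gives $J(v_K)-J(u^*)\lesssim1/K$ and $\sum k\|v_k-v_{k-1}\|^2\le C$. In particular, $\sum\|v_k-v_{k-1}\|\lesssim\log K$. Proposition 1 further yields

$$J(v_k)-J(u^*)\ge\|y_k-y^*\|^2+2\int(\psi-y_k)\,d\mu\ge2\int_{\{p=0\}}\Phi(y_k). \tag{27}$$

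Let $D=\{a+\varepsilon/2\le u^*\le b-\varepsilon/2\}$. Almost everywhere on $D$ we have $p=0$ and

$$|p_k|\le|v_k-v_{k-1}|+2\varepsilon^{-1}n_k(v_k-u^*).$$

Consequently the measure

$$\mathcal M=1_D\Big(K\Phi(y_K)+\sum\big(\Phi(y_k)+|p_k|\big)\Big)dx+\sum(\psi-y^*)\mu_k$$

has mass at most $C/\varepsilon$.

*(b) The set where $u^*$ is near a bound.* Let $w=\min\{1,(2-(b-u^*)/\varepsilon)^+\}$. Then $\|w\|_{H^s}\lesssim1/\varepsilon$ by (7). Where $w>0$ we have $|v_K-u^*|\le u^*-v_K+4\varepsilon$. Thus (24), (25) and (27) give

$$\int_{\{u^*\ge b-\varepsilon\}}|v_K-u^*|\le C\varepsilon+(w,u^*-v_K)\lesssim\varepsilon+\varepsilon^{-1}K^{-s/4}\lesssim\varepsilon.$$

The set $\{u^*\le a+\varepsilon\}$ is treated in the same way.

*(c) Choice of balls.* Consider the points $x\in\Omega_\delta$ with $a+\varepsilon<u^*(x)<b-\varepsilon$ at which $y^*(x)=\tilde\kappa(x)$, $u^*(x)=g(x)$, and

$$\mathcal M(B_r(x))\le\varepsilon^{-2}r^n,\qquad[|u^*-u^*(x)|]_{x,r}\le\varepsilon^{-1}r^s\qquad(r\le\delta). \tag{28}$$

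They exhaust $\{a+\varepsilon<u^*<b-\varepsilon\}$ up to a set of measure $C\varepsilon$. Indeed, the two equalities hold a.e. there by Proposition 1 and (6). For the first inequality in (28), use the weak maximal inequality. For the second, note that the mean is at most

$$Cr^s\Big(\int_\Omega\frac{|u^*(x')-u^*(x)|^2}{|x'-x|^{n+2s}}\,dx'\Big)^{1/2},$$

where the last factor is bounded in $L_2(\Omega)$ by (7).

Fix such a point, with its $\chi,\lambda,j$, and put $c=g(x)$ and $\zeta_k=y_k-\chi$. Define two lengths by

$$K\rho^2(\lambda+\rho^2)=1,\qquad h=R\rho.$$

Then $K^{-1/2}\lesssim\rho\le K^{-1/4}$, $h\le\delta$, and $h^2(\lambda+h^2)\le R^4/K$. By (25) and (28), Lemma 5 is applicable on $B_h$ and $B_{h/2}$ with $\xi=R^{-4}$. We fix $I$, independently of $K$, so that $\xi^I\le K^{-n-1}$.

*(d) Local estimates.* We have

$$\Delta j(\zeta_k)\ge-C|j'(\zeta_k)|\ge-C(\lambda+h^2)-Ch^{-2}j(\zeta_k).$$

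By (18), $j(\zeta_k)\le2\Phi(y_k)+2/K$ on $B_h$. Lemma 5 gives $[j(\zeta_k)]_{h/2}\lesssim[1_D\Phi(y_k)]_h+1/K$, and therefore

$$K[j(\zeta_K)]_{h/2}+\sum[j(\zeta_k)]_{h/2}\lesssim\varepsilon^{-2}. \tag{29}$$

Using $(\lambda+\rho^2)|\zeta_k|\le j(\zeta_k)+\rho^4$, the identity $K(\lambda+\rho^2)=\rho^{-2}$, and (17), we deduce

$$[|\zeta_K|]_{h/2}\lesssim\varepsilon^{-2}\rho^2,\qquad\sum\big[|z_k|+|j'(\zeta_k)|\big]_{h/2}\lesssim\varepsilon^{-2}\rho^{-2}. \tag{30}$$

Next, $\Delta p_k\ge-|z_k|$ and $[|p_k|]_{h/2}\lesssim K^{n/2}$. A second application of Lemma 5 gives $\sum[|p_k|]_{h/4}\lesssim\varepsilon^{-2}$. Testing (12) with a cut-off function then yields

$$h^{-n}\sum\big(\mu_k+|\Delta p_k|\big)(B_{h/8})\lesssim\varepsilon^{-2}\rho^{-2}. \tag{31}$$

The interior gradient estimate, summed over balls of radius $\rho$, reads

$$\int_{B_{h/16}}|\nabla p_k|\lesssim\rho^{-1}\int_{B_{h/8}}|p_k|+\rho\,|\Delta p_k|(B_{h/8}).$$

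Hence

$$\sum[|\nabla p_k|]_{h/16}\lesssim\varepsilon^{-2}\rho^{-1}. \tag{32}$$

*(e) The oscillation of $v_K$.* Apply (13) with a cut-off function $\eta$ supported in $B_{h/16}$ and equal to $1$ on $B_{h/32}$, and divide by $h^n$. We show that every contribution is at most a constant times

$$T=\varepsilon^{-2}R^{-1}\rho^{-2}\ge\varepsilon^{-2}K^{9/20}.$$

The initial term is at most $CK^{1/4}$. The terms containing $\nabla p_k$ contribute at most $C\varepsilon^{-2}/(h\rho)=CT$, by (32).

For the terms containing $z_k$, the equation $\Delta\zeta_k=g_\chi-v_k$ and (17) give

$$(c-v_k)z_k\le\Delta j(\zeta_k)+\omega|j'(\zeta_k)|+C\omega(\lambda+h^2).$$

Move the Laplacian onto $\eta$ and use (29) and (30). The contribution is at most

$$C\big(\varepsilon^{-2}h^{-2}+\omega\varepsilon^{-2}\rho^{-2}+\omega R^2\rho^{-2}\big)\lesssim T.$$

It remains to treat the measures. If $\varphi(x)\le\delta^{1/2}$, they contribute at most $C\omega\varepsilon^{-2}\rho^{-2}$, by (19) and (31). Otherwise $\psi-y^*\ge\frac12\delta^{1/2}$ on $B_h$, and (28) bounds their contribution by $C\varepsilon^{-2}K^{1/10}$. We have proved that

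$$[|\nabla v_K|^2]_{h/32}\lesssim T.$$

Now mollify $v_K=g_\chi-\Delta\zeta_K$ at radius $l=R^{1/6}\rho$. With (17) and (30),

$$[|v_K-c|]_{h/64}\lesssim lT^{1/2}+l^{-2}[|\zeta_K|]_{h/2}+\omega\lesssim\varepsilon^{-2}R^{-1/3}=\varepsilon.$$

Since $c=u^*(x)$, (28) gives the same bound for $[|v_K-u^*|]_{h/64}$. By the Besicovitch covering theorem, the integral of $|v_K-u^*|$ over the points selected in (c) is at most $C\varepsilon$. Together with (b), this proves the proposition. ∎

### 4.5. Penalized and inexact steps

**Proof of Theorem 2:** Since $n\le3$, we have $Y\subset C(\bar\Omega)$. Thus $p$ and the adjoint states of Lemma 1 are bounded in $L_2$.

Let $(\bar y,\bar u)$ minimize (8), and let $w=-\Delta\bar y-f-\bar u$ be its residual. Testing its optimality condition with the exact proximal pair $(y_i,v_i)$ gives

$$(\bar y-\kappa,y_i-\bar y)-\|w\|^2/r+(\bar u-v,v_i-\bar u)\ge0.$$

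From (12) and $\int(\bar y-y_i)\,d\mu_i\le0$ we obtain

$$(y_i-\kappa,\bar y-y_i)+(p_i,w)+(v_i-v_{i-1},\bar u-v_i)\ge0.$$

Adding these inequalities and using Young's inequality, we find

$$\|\bar u-v_i\|^2+\|(\bar u-v)-(v_i-v_{i-1})\|^2+\|w\|^2/r\le\|v-v_{i-1}\|^2+Cr. \tag{33}$$

In particular, $\|w\|^2\lesssim r$. Replacing $\bar u$ by the computed control adds at most $Ce$ to the right side. By (4), inequality (33) also holds with $v_i=v_{i-1}=u^*$.

The iterates are therefore bounded in $X$, and we may take $k$ large. Put $k_0=\lfloor k^{1/(18m)}\rfloor$ and $K=k-k_0$. Extend $u^{k_0}$ by $a$ outside $\Omega$ and mollify it at radius $k^{-1/9}$. By (10), the resulting $v_0\in U_{ad}$ satisfies

$$|\nabla v_0|\le K^{1/8},\qquad\|v_0-u^{k_0}\|^2\lesssim k^{-1/9}k_0^m\le k^{-1/18}.$$

Start (9) at $v_0$ and sum (33) over the next $K$ steps. This gives

$$\|u^k-v_K\|^2\lesssim k^{-1/18}+\sum_{k_0<i\le k}\big(r(i)+e(i)\big).$$

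Proposition 2 now yields (11) for the controls. For the states, use

$$\|y^k-y^*\|_Y\le\|u^k-u^*\|+Cr(k)^{1/2}+2e(k).$$

It remains to verify (10) for exact steps. With $q=w/r$, the optimality conditions of (8) are

$$\bar u=\Pi(v+q),\qquad(q,\Delta\eta)=(\bar y-\kappa,\eta)+\int\eta\,d\bar\mu\qquad(\eta\in Y),$$

where $\bar\mu\ge0$ is supported in $\{\bar y=\psi\}$. Take $\eta=\bar y-\hat y$, and use $(q,\hat u-\bar u)\le(\bar u-v,\hat u-\bar u)$ and $(q,w)\ge0$. We obtain

$$\|\bar y-\kappa\|^2+\int(\psi-\hat y)\,d\bar\mu\le(\bar y-\kappa,\hat y-\kappa)+C.$$

Thus $\Delta q$ has bounded mass, and $\|q\|_{W^{1,1}}\le C$. Since $\Pi$ does not increase total variation, $TV(u^k)\le TV(u^0)+Ck$. ∎

To verify the statement on Method 2 in Remark 1, use (33) with $v_i=v_{i-1}=u^*$. At a stage with large $i$, every step except the last lowers $\|u^k-u^*\|^2$ by at least $d_i^2/2$. The last steps raise it by summable amounts at most. The first $i$ stages therefore contain $O(i^2)$ steps, which gives the claim.

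## 5. Two simple examples

The first example shows that constant data already produce a singular multiplier and violate (1). Take

$$\Omega=(-2,2),\qquad f=0,\qquad[a,b]=[-2,2],\qquad\psi=1,$$

and a constant $\kappa\ge1$. Assumption A holds with $\hat u=0$. The optimal process is

$$y^*(x)=1-\big((|x|-1)^+\big)^2,\qquad u^*(x)=\begin{cases}0&\text{for }|x|<1,\\2&\text{for }1<|x|<2.\end{cases}$$

Indeed, for any feasible state $y$, the difference $y-y^*$ is convex on each outer interval and nonpositive at its ends. Hence $y\le y^*\le\kappa$ everywhere. System (4) forces $p=0$ on $[-1,1]$ and gives, with Dirac masses $\delta_{\pm1}$,

$$\mu=(\kappa-1)1_{[-1,1]}\,dx+\Big(\frac{\kappa-1}2+\frac1{12}\Big)(\delta_{-1}+\delta_1).$$

Thus (1) fails, and for $\kappa=1$ the multiplier vanishes in the interior of the contact set. Theorems 1 and 2 apply nevertheless. Since $u^*$ jumps, (7) cannot hold in general with $s=\frac12$.

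The second example shows that Hölder continuity of the data cannot be replaced by continuity. Choose $g\in C(\bar\Omega)$ with $a<g<b$ which belongs to no $H^s(\Omega)$, $s>0$. A suitable affine function of $\sum_{i\ge1}i^{-2}\cos(2^ix_1)$ will do. For $f=-g$, $\kappa=0$ and $\psi=1$, the Slater condition holds and $u^*=g$, so (7) fails.

Now let $n\le3$ and make exact steps from a constant control. The bound $TV(u^k)\lesssim k$ remains valid, because its proof did not use Hölder continuity. An algebraic rate for $\|u^k-g\|$ would imply $g\in H^s$ for some $s>0$, by the translation argument used for (7). Hence no algebraic rate holds in this example, whatever the penalty parameters.
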